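# Rare Interventions Make History Windows Exactly Markov in Constrained POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-window methods for constrained partially observable Markov decision processes (CPOMDPs) treat the last $l$ actions and observations as a Markov state. This is only approximately true, so costs in the resulting model differ from real costs. We ask whether an agent can make it exactly true by occasionally falsifying its own record. For almost every model with at least two actions, we show that it can. We construct a randomized wrapper, built from the dynamics alone, that alters each step with probability exponentially small in $l$. Behind it, the windows form an exact finite MDP, and the value of every policy transfers without error for every reward and cost. The intervention probability is optimal for each model, up to a constant factor and a constant shift in $l$. We also study wrappers that may alter observations but never actions. For generic fast-mixing models, they achieve a vanishing intervention probability if and only if $|\mathcal A|(|\mathcal S|-|\mathcal O|)\le|\mathcal S|-2$.

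## 1 Introduction

In a partially observable Markov decision process (POMDP), an agent acts on noisy signals of a hidden state. A constrained POMDP adds a budget on expected cost, such as a limit on a robot's collisions. Good decisions may depend on the entire history, and a common remedy is to keep only a recent window of it (Kara and Yüksel, 2022; Cayci et al., 2024; Anjarlekar et al., 2025; Jordan and Kamgarpour, 2026).

Zaccaria et al. (2026) bring this approach to CPOMDPs. They use windows, called *superstates*, as the states of a constrained MDP (CMDP), and they identify three difficulties. A policy that is feasible in the CMDP may be infeasible in reality. The two problems optimize over different feasible sets. Real trajectories also do not follow the CMDP's transition law. Under filter stability, the resulting errors decay geometrically in the window length, but they remain positive.

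All three difficulties arise because the window is not a Markov state. Existing work mostly bounds this defect, for windows and for other finite summaries (Subramanian et al., 2022; Kutay et al., 2026). Exactness is known in special models, such as those whose state is decodable from a window (Efroni et al., 2022); see also Spreij (2001) on when a hidden Markov process is Markov. Other methods obtain one-sided value bounds, by granting the agent extra information (Zhang and Liu, 1997) or by clipping beliefs and scoring the clipped mass pessimistically (Bork et al., 2022).

We ask whether the defect can be removed. The agent does not have to remember what really happened. It may record an observation it did not see, or an action it did not take. *Can rare falsifications of this kind make the recorded window exactly Markov?*

The closest idea we know is the BCJR-invariance of Sabag et al. (2017). There, an encoder that knows the state of a channel picks inputs that make the decoder's posterior a function of a node in a finite graph. They use this property as a sufficient condition for achievable rates and verify it for particular channels. In our problem nobody sees the state, the graph is prescribed, and one small modification must work for all policies. We also use the classical idea of shaping posteriors by randomized reports (Blackwell, 1953; Aumann and Maschler, 1995). To our knowledge, no general exact reduction of this kind was known.

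**Contributions.**

1. We define exact wrappers and show that they transfer policy values and feasibility without error (Proposition 1 and Corollary 1).
2. We construct an exact wrapper on the usual superstate space for almost every model, and prove a matching lower bound on how often any such wrapper intervenes (Algorithm 1 and Theorem 1).
3. We find a threshold, sharp for generic fast-mixing models, that decides whether falsifying observations alone is enough (Theorem 2).

**Notation.** Vectors in $\mathbb R^{\mathcal S}$ are rows. We write $\|v\|$ for the $\ell_1$ norm, $\langle v\rangle$ for the sum of the entries, $\mathbf 1$ for the all-ones vector, and $\Delta$ for the probability simplex. Products $v\odot v'$ and quotients $v/v'$ are entrywise, and $[x]_+=\max(x,0)$. "Almost every" refers to Lebesgue measure on transition and observation kernels of fixed sizes. The initial distribution is arbitrary.

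## 2 CPOMDP

A CPOMDP has finite state, action and observation spaces $\mathcal S,\mathcal A,\mathcal O$, with $|\mathcal S|\ge2$. It has transition matrices $P_a$, an observation kernel $\mathbb O(o\mid s)$, an initial distribution $\rho$, and a discount factor $\gamma\in[0,1)$. The reward $r$ and cost $c$ map $\mathcal S\times\mathcal A$ to $[0,1]$.

**Histories and beliefs.** A *symbol* is a pair $x=(a,o)$. A history $h_t=(o_0,a_0,o_1,\dots,a_{t-1},o_t)$ is an initial observation followed by $|h_t|=t$ symbols, and $hx$ denotes concatenation. Define

$$M_{a,o}:=P_a\operatorname{diag}\big(\mathbb O(o\mid\cdot)\big),\qquad F_x(b):=\frac{bM_x}{\langle bM_x\rangle}.$$

The posterior $b^h$ of the current state satisfies $b^{hx}=F_x(b^h)$. For a word $w$ of symbols, $F_w$ applies these maps in time order. For a word $\mathbf a$ of actions, $P_{\mathbf a}$ is the product of the corresponding matrices.

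**Objective.** Let $V_r^\pi$ and $V_c^\pi$ be the expected discounted reward and cost of a history-dependent policy $\pi$. Given a budget $d$, the optimal value is

$$V^\star:=\max\{V_r^\pi: V_c^\pi\le d\}.$$

We assume the following throughout.

**Assumption 1 (Mixing).** We have $\omega:=\min_{s,o}\mathbb O(o\mid s)>0$, and for some $n_0$ all matrices $P_{\mathbf a}$ with $\mathbf a\in\mathcal A^{n_0}$ are entrywise positive.

The information lost by a window is measured by

$$\varepsilon_l:=\sup\{\|b^h-b^{h'}\|: h,h'\text{ end in the same }l\text{ symbols}\}.$$

This sequence is nonincreasing and decays geometrically (Lemma 2). Under the uniform filter stability condition of Zaccaria et al. (2026), with contraction factor $1-\kappa$, we have $\varepsilon_l\le2(1-\kappa)^l$.

## 3 Exact Finite-window Models

As in Zaccaria et al. (2026), the superstate $\mathbb G_l(h_t)$ is $(o_{t-l},a_{t-l},\dots,o_t)$ when $t\ge l$, and is $h_t$ otherwise.

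### 3.1 Wrappers

A *wrapper* sits between the policy and the environment. It passes on $o_0$ unchanged. At step $t$ it receives a requested action $a_t$, executes an action $\tilde a_t$, sees the true observation $\tilde o_{t+1}$, and reports some $o_{t+1}\in\mathcal O$. It may randomize and remember, but it never sees states, rewards or costs. It is *passive* if $\tilde a_t=a_t$ always.

From now on, $h_t$ is the *reported* history, made of requested actions and reported observations. Policies see only $h_t$, so conditional laws given $(h_t,a_t)$ do not depend on the policy. A policy combined with a wrapper is equivalent to an ordinary history-dependent policy (Kuhn, 1953).

The *rate* of a wrapper is

$$\sup_{t,h,a}\ \Pr\big(\tilde a_t\ne a_t\text{ or }\tilde o_{t+1}\ne o_{t+1}\mid h_t=h,\ a_t=a\big).$$

**Definition 1.** A wrapper is *$l$-exact* if, given $h_t=h$ and $a_t=a$, the law of $(s_t,\tilde a_t)$ and the law $q(\cdot\mid h,a)$ of $o_{t+1}$ each depend only on $(\mathbb G_l(h),a)$.

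An $l$-exact wrapper defines a CMDP $\widehat{\mathcal M}$ on the superstates. From $g$ under action $a$, it draws $o\sim q(\cdot\mid g,a)$ and moves to $\mathbb G_l(g(a,o))$. Its reward and cost are the conditional means of $r(s_t,\tilde a_t)$ and $c(s_t,\tilde a_t)$.

### 3.2 Replacing a CPOMDP with an Exact CMDP

**Proposition 1 (Exact Policy Transfer).** *Fix an $l$-exact wrapper of rate $\eta$, and let $\delta:=\eta/(1-\gamma)^2$. The following hold for all rewards and costs.*

*(a) The values of any policy in $\widehat{\mathcal M}$ equal its true values when it is run through the wrapper.*

*(b) For any policy $\pi$ of the original CPOMDP, some stationary superstate policy has values in $\widehat{\mathcal M}$ within $\delta$ of $V_r^\pi$ and $V_c^\pi$.*

For the standard superstate CMDP, Zaccaria et al. (2026, Proposition 1) prove both directions with error $2(1-\kappa)^l/(1-\gamma)^2$. Here the first direction has no error, so the budget needs no adjustment.

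**Corollary 1.** *Suppose some policy has cost at most $d-\xi$, where $\xi>\delta$. With the same budget $d$, the CMDP $\widehat{\mathcal M}$ has Slater margin at least $\xi-\delta$. A policy is feasible in it if and only if the wrapped policy is truly feasible. Its optimal value $\widehat V^\star$ satisfies*

$$0\le V^\star-\widehat V^\star\le\delta+\frac{\delta}{(1-\gamma)\xi}.$$

Both proofs are in Appendix B.1.

Optimizing the true values of wrapped policies is therefore exactly a finite linear program, with any number of inequality or equality constraints. The reported superstates follow the model's transition law, and the realized rewards and costs have the model's conditional means.

For example, Zaccaria et al. (2026, Section 5.1) analyze $K$ primal–dual iterations with evaluation error $\delta_{\rm est}$. Inside a strictly feasible finite CMDP, they obtain average optimality gap and constraint violation $O(\delta_{\rm est}+K^{-1/2})$. Behind an exact wrapper, this bound holds for the true violation, with no truncation term. Tightening the budget can also remove that term for an inequality constraint, but it leaves the model's values and transitions inexact.

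## 4 Algorithm

At each step one symbol leaves the window, and its influence on the belief must be cancelled exactly. Our wrapper keeps a small probability of being in a hidden run of actions. A finished run gives it private information about the state, which it spends on this cancellation.

### 4.1 Steering

**Assumption 2 (Steerability).** No proper subspace of $\mathbb R^{\mathcal S}$ containing a probability vector is invariant under all the $P_a$.

**Lemma 1.** *If $|\mathcal A|\ge2$, Assumptions 1 and 2 hold for almost every model. Under these assumptions, there are $n\ge1$ and a basis $v_1,\dots,v_{|\mathcal S|}\in\Delta$ with the following property. For every $b\in\Delta$ and every $i$, some distribution $p_i(\cdot\mid b)$ on $\mathcal A^n$ satisfies*

$$\sum_{\mathbf a}p_i(\mathbf a\mid b)\,bP_{\mathbf a}=v_i.$$

The proof is in Appendix B.2. Let $\nu$ be the average of the $v_i$.

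### 4.2 Target Beliefs

Fix an integer $k>n$ and a small $\eta>0$, and put $\mu:=1-2n\eta$. Define a perturbed filter by $y(h):=b^h$ for $|h|<n$, and

$$y(hx):=(1-\eta/\mu)F_x(y(h))+(\eta/\mu)\nu\qquad\text{for }|hx|\ge n.\tag{1}$$

We truncate it to a window. Fix an observation $o^\circ$. Let $\bar y(h):=y(h)$ if $|h|<k$. Otherwise let $\bar y(h):=y(o^\circ w)$, where $w$ is the last $k$ symbols of $h$. For $|hx|\ge n$, truncation violates (1) by

$$e(hx):=\bar y(hx)-(1-\eta/\mu)F_x(\bar y(h))-(\eta/\mu)\nu.\tag{2}$$

Define release probabilities $\phi_i$ and a starting belief $z$ by

$$\frac{2\eta}{|\mathcal S|}\sum_i\phi_i(hx)\,v_i=\eta\nu+\mu e(hx),\qquad 2\eta\,z(hx)=\eta F_x(\bar y(h))+\eta\nu-\mu e(hx).\tag{3}$$

For $|h|<n$, let $z(h):=b^h$. Finally, set $q(o\mid h,a):=\langle\bar y(h)M_{a,o}\rangle$. Appendix B.3 chooses $\eta$ so that the $\phi_i$ are valid probabilities.

**Algorithm 1 (Exact Wrapper).** Start idle. At each time $t=0,1,\dots$:

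1. **Select.**
   - If idle, start a run with probability $2\eta/(1-2t\eta)$ when $t<n$, and with probability $\eta/\mu$ when $t\ge n$.
   - If instead a run with label $i$ has just finished, become idle with probability $\phi_i(h_t)$. Otherwise start a new run.
2. **Draw.** When starting a run, draw a fresh uniform label $i$ and a word $\mathbf a\sim p_i(\cdot\mid z(h_t))$.
3. **Act.** Receive $a_t$.
   - If idle, execute $a_t$ and report the true observation.
   - If in a run, execute the next letter of $\mathbf a$ and report an independent draw from $q(\cdot\mid h_t,a_t)$.

**Remark.** The wrapper has finite memory. It uses $(P,\mathbb O,\rho)$, but not $r$, $c$, $d$, $\gamma$ or the policy.

## 5 Theoretical Guarantees

Let $\eta^\star(l)$ be the infimum of the rates of $l$-exact wrappers, with $\inf\emptyset=\infty$. Define $\eta^\star_{\rm pass}(l)$ in the same way for passive wrappers.

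**Theorem 1.** *Under Assumptions 1 and 2, there are $C_1,C_2>0$ and an integer $m$, depending only on $(P,\mathbb O)$, such that for all large $l$,*

$$C_1\,\varepsilon_{l+1}\le\eta^\star(l)\le C_2\,\varepsilon_{l-m}.$$

*Algorithm 1 gives the upper bound. The lower bound needs only Assumption 1.*

The filter's forgetting error thus measures how often one must intervene to make the window Markov. Under uniform filter stability, the loss $\delta$ in Corollary 1 is $O((1-\kappa)^l/(1-\gamma)^2)$, with a model-dependent constant.

Filter stability alone does not give exact wrappers. If observations are uninformative and all actions share one matrix $P$, the posterior is $\rho P^t$ under every wrapper, and this typically takes infinitely many values. Hidden absorbing states are another obstruction (Appendix B.4).

**Passive wrappers.** Overriding actions may be undesirable, so we ask when it is needed. For $b\in\Delta$, define

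$$L(b):=\{v\in\mathbb R^{\mathcal S}: vP_a\in\operatorname{span}_o\{bM_{a,o}\}\text{ for every }a\},\qquad D:=|\mathcal A|\,\big[|\mathcal S|-|\mathcal O|\big]_+.$$

The subspace $L(b)$ always contains $b$. We call a model *passively reducible* if, for some $m$, we have $\eta^\star_{\rm pass}(l)\le2\varepsilon_{l-m}$ for all large $l$. We call it *passively rigid* if $\inf_l\eta^\star_{\rm pass}(l)>0$.

**Proposition 2.** *Suppose all $P_a$ are positive and $\mathbb O$ has rank $\min(|\mathcal S|,|\mathcal O|)$.*

*(a) The model is passively reducible if the following hold for all $b\in\Delta$ and $a,a'\in\mathcal A$:*

- *(R1) $\dim L(b)=|\mathcal S|-D$;*
- *(R2) $\sum_oL(F_{a,o}(b))=\mathbb R^{\mathcal S}$;*
- *(R3) the vectors $bM_{a,o}M_{a',o'}$, for $o,o'\in\mathcal O$, span $\mathbb R^{\mathcal S}$.*

*(b) The model is passively rigid if $2\le|\mathcal O|\le|\mathcal S|$ and $L(b)=\operatorname{span}\{b\}$ for all $b\in\Delta$.*

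To describe fast-mixing models, we blend the transitions with a uniform jump:

$$P_a^\tau:=\frac{\mathbf 1^\top\mathbf 1+\tau P_a}{|\mathcal S|+\tau},\qquad\tau>0.$$

For small $\tau$, the filter maps of this model are $O(\tau)$-Lipschitz, so it is uniformly filter stable.

**Theorem 2.** *Let $|\mathcal A|,|\mathcal O|\ge2$. For almost every $(P,\mathbb O)$:*

*(a) If $|\mathcal O|\ge|\mathcal S|$, the model is passively reducible.*

*(b) If $D\ge2(|\mathcal S|-1)$, the model is passively rigid.*

*(c) For all sufficiently small $\tau$, the model $(P^\tau,\mathbb O)$ is passively reducible if $D\le|\mathcal S|-2$, and passively rigid if $D\ge|\mathcal S|-1$.*

For example, consider a generic fast-mixing model with four states and three observations. With two actions, exponentially rare false observations suffice. With three actions, an exact passive wrapper needs a constant rate however long the window is.

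### 5.1 Proof Sketch

**Upper bound.** The wrapper reports observations with the same law whether it is idle or in a run, so reports reveal nothing about its mode. The release rule (3) then keeps the belief in the idle mode exactly equal to $\bar y$. Runs of probability $\eta$ can only cancel errors that are a small multiple of $\eta$, but they also perturb the filter by order $\eta$. Lemma 3 resolves this: only an arbitrarily small fraction of that perturbation depends on symbols outside the window.

**Lower bound.** Behind a wrapper of rate $\eta$, the posterior stays within $O(\eta)$ of $b^h$. If it depends only on the window, then $\varepsilon_{l+1}=O(\eta)$.

**Threshold.** A passive wrapper cannot change the mean of the next belief. Its posteriors $\beta(h)$ satisfy

$$\beta(h)P_a=\sum_oq(o\mid h,a)\,\beta(h(a,o)).\tag{4}$$

Two histories that differ only in the symbol about to leave the window have the same successors. By (4), the difference of their beliefs obeys $|\mathcal S|-|\mathcal O|$ linear equations for each action. This gives $D$ equations in a space of dimension $|\mathcal S|-1$. If only zero solves them, distinct beliefs can never merge. If there is room to spare, we solve (4) on windows by a fixed-point argument, and realize the solution by occasionally withholding two consecutive observations.

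## 6 Conclusion & Future Work

For almost every CPOMDP with at least two actions, exponentially rare interventions turn history windows into the states of an exact CMDP. The necessary rate is set by the filter's forgetting error. For generic fast-mixing models, a dimension count decides whether actions can be left untouched.

Our wrappers require known dynamics, and we do not bound their constants polynomially in the model size. The passive construction is an existence proof and uses the full reported history. Learning a wrapper from data remains open, as does classifying passive wrappers for $0<D<2(|\mathcal S|-1)$ without fast mixing.

# Supplementary Material

Constants in $O(\cdot)$ depend only on $(P,\mathbb O)$. The *state measure* of an event $E$ given $h_t=h$ is the vector $(\Pr(E,\,s_t=s\mid h_t=h))_s$.

## A Forgetting in Perturbed Filters

A *perturbed filter* is a map $y$ from histories to $\Delta$ with $y(h_0)=b^{h_0}$. Its *defect* is $\sigma(hx):=y(hx)-F_x(y(h))$.

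**Lemma 2.** *There are $C_F\ge1$ and $\theta\in(0,1)$ such that every $F_w$ is $C_F\theta^{|w|}$-Lipschitz on $\Delta$. Hence every perturbed filter satisfies*

$$\|y(h)-b^h\|\le\frac{C_F}{1-\theta}\sup\|\sigma\|.$$

*Proof.* Each $F_x$ is smooth near $\Delta$, since its denominator is at least $\omega$ on $\Delta$. Products of $n_0$ matrices $M_x$ are positive, so they contract Hilbert's projective metric by a common factor below one (Birkhoff, 1957). After normalization, they map $\Delta$ into a compact subset of its relative interior, where that metric is equivalent to the $\ell_1$ distance.

Split $w$ into blocks of length $n_0$. Use smoothness on the first block and on the remainder, and contraction on the other blocks. This proves the first claim. The second follows by removing the defects one at a time and summing a geometric series. ∎

**Lemma 3.** *For all $\Lambda,\zeta>0$ there is $m$ such that the following holds for all large $k$, with $\eta:=\varepsilon_{k-m}$. Suppose a perturbed filter satisfies*

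*(i) $\|\sigma(h)\|\le\Lambda\eta$ for all $h$;*

*(ii) $\|\sigma(h)-\sigma(h')\|\le\Lambda\eta^2$ whenever $h,h'$ end in the same $k-m+2$ symbols.*

*Then $\|y(h)-y(h')\|\le\zeta\eta$ whenever $h,h'$ end in the same $k$ symbols.*

*Proof.* Let $B:=1+2C_F\Lambda/(1-\theta)$, and choose $m\ge2$ with $2C_F\theta^{m-1}B\le\zeta/2$. Write $h=h_*w$ and $h'=h_*'w$ with $|w|=m-1$. The histories $h_*,h_*'$ end in the same $k-m+1$ symbols, so Lemma 2 gives $\|y(h_*)-y(h_*')\|\le B\eta$.

Let $\Psi_w(b;\sigma_1,\dots,\sigma_{m-1})$ be the result of filtering $b$ along $w$ and adding $\sigma_j$ after step $j$. This map is smooth near $\Delta\times\{0\}$. When all $\sigma_j=0$, its derivative in $b$ along $\Delta$ has norm at most $C_F\theta^{m-1}$. There are finitely many words $w$. So for small $\sigma_j$, the map is $2C_F\theta^{m-1}$-Lipschitz in $b$, and $C_m$-Lipschitz in the $\sigma_j$ for the maximum norm, with some constant $C_m$.

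The defects along $w$ are evaluated at pairs of histories that end in the same $k-m+2$ symbols. Therefore

$$\|y(h)-y(h')\|\le2C_F\theta^{m-1}B\eta+C_m\Lambda\eta^2\le\zeta\eta$$

for large $k$, because $\eta\to0$. ∎

In both constructions below, $\Lambda$ depends only on the model. We then choose a small $\zeta$, take $m$ from Lemma 3, and let $k$ be large, so that in particular $\eta\le\zeta$. If $\eta=0$, the wrapper that never intervenes is already exact for windows of length at least $k$. We may thus assume $\eta>0$.

## B Omitted Proofs

### B.1 Proofs of Proposition 1 and Corollary 1

By Definition 1 and induction on $t$, the reported superstates and requested actions have the same law as in $\widehat{\mathcal M}$. Conditioning each reward and cost on $(h_t,a_t)$ proves (a).

For (b), run $\pi$ with and without the wrapper, using the same random numbers for the policy and the environment. The runs agree until the first intervention. An intervention occurs by step $t$ with probability at most $(t+1)\eta$, so the values differ by at most $\sum_t\gamma^t(t+1)\eta=\delta$. By (a), the wrapped values are those of a history-dependent policy in $\widehat{\mathcal M}$. In a finite discounted MDP, some stationary policy has the same state–action occupancy measure (Altman, 1999). This proves (b).

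For the corollary, applying (b) to the strictly feasible policy gives the margin. Part (a) gives the equivalence of feasibility and $\widehat V^\star\le V^\star$. Now follow the strictly feasible policy with probability $\delta/\xi$, and an optimal policy otherwise. This mixture has cost at most $d-\delta$ and reward at least $V^\star-\delta/((1-\gamma)\xi)$. Applying (b) to it gives the remaining bound. ∎

### B.2 Proof of Lemma 1

Almost every model is entrywise positive and so satisfies Assumption 1. Let $\bar b$ be the stationary distribution of $P_1$. Then $bP_1^j\to\bar b$ uniformly in $b\in\Delta$. An invariant subspace containing a probability vector therefore contains $\bar b$, and hence all $\bar bP_2^j$.

The determinant of these vectors, for $0\le j<|\mathcal S|$, is a rational function of $(P_1,P_2)$. It is nonzero near the pair in which $P_1$ sends every state to state 1 and $P_2$ is a cyclic shift. So it is nonzero almost everywhere, and Assumption 2 follows.

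Under Assumption 2, the vectors $\bar bP_{\mathbf a}$ over all words $\mathbf a$ span $\mathbb R^{\mathcal S}$. Choose a basis $b_j=\bar bP_{\mathbf a_j}$ among them. Let $v_i$ be the midpoint of $b_i$ and the average of the $b_j$. The $v_i$ form a basis and have positive barycentric coordinates with respect to the $b_j$.

As $n\to\infty$, the points $bP_1^{\,n-|\mathbf a_j|}P_{\mathbf a_j}$ converge to $b_j$ uniformly in $b$. For large $n$, their convex hull thus contains every $v_i$. ∎

### B.3 Proof of Theorem 1: Upper Bound

**The probabilities are valid.** Take $\eta=\varepsilon_{k-m}$, with $k$ large enough that $\mu\ge1/2$. The defect of (1) is $(\eta/\mu)(\nu-F_x(y(h)))$ for $|hx|\ge n$, and zero before. Its norm is at most $4\eta$, so $y(h)=b^h+O(\eta)$ by Lemma 2.

If $hx$ and $h'x$ end in the same $k-m+2$ symbols, then $y(h)-y(h')=O(\eta)$, so their defects differ by $O(\eta^2)$. Lemma 3 applies and gives $\|\bar y(h)-y(h)\|\le\zeta\eta$ for all $h$. Comparing (1) and (2) yields $\|e\|\le(1+C_F)\zeta\eta$.

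Since the $v_i$ form a basis with average $\nu$, equation (3) gives $\phi_i=1/2+O(\zeta)$. We fix $\zeta$ small enough that $\phi_i\in[0,1]$.

**The conditional law.** Let $\mu_t:=\max\{1-2(t+1)\eta,\mu\}$. We claim that, given $h_t$, the following hold after step 2 at time $t$.

- (I1) The idle mode has state measure $\mu_t\bar y(h_t)$.
- (I2) For $0\le j\le\min(t,n-1)$, the event of being in a run started at time $t-j$, with label $i$ and word $\mathbf a$, has state measure

$$\frac{2\eta}{|\mathcal S|}\,p_i(\mathbf a\mid z(h_{t-j}))\;z(h_{t-j})P_{\mathbf a_{1:j}}.$$

Here $\mathbf a_{1:j}$ is the first $j$ letters of $\mathbf a$. Both statements are immediate at $t=0$. Assume they hold at $h=h_t$, and let $x=(a_t,o_{t+1})$.

By (I1), the report has law $q(\cdot\mid h,a_t)$ in the idle mode. In a run, it has the same law and is independent of the label, word and state. Conditioning on the report thus leaves the probability of each mode unchanged. The idle measure becomes $\mu_tF_x(\bar y(h))$, and each measure in (I2) advances by one letter.

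If $t+1<n$, then $F_x(\bar y(h))=b^{hx}$. Step 1 moves the measure $2\eta b^{hx}$ into a new run, as required.

If $t+1\ge n$, the run that has just finished has state measure $(2\eta/|\mathcal S|)v_i$ on label $i$, by Lemma 1. By (2) and (3), the idle measure after step 1 is

$$(\mu-\eta)F_x(\bar y(h))+\eta\nu+\mu e(hx)=\mu\bar y(hx).$$

The event of starting a run has state measure

$$\eta F_x(\bar y(h))+2\eta\nu-\big(\eta\nu+\mu e(hx)\big)=2\eta z(hx).$$

This measure is nonnegative and $\langle e\rangle=0$, so $z(hx)\in\Delta$. Step 2 then gives (I2) for $j=0$, which completes the induction.

**Exactness.** By (I1) and (I2), the laws in Definition 1 are determined by $a_t$, by $\bar y(h_t)$, and by $z(h_{t-j})$ for $j<n$. Put $l:=k+n$. For $t\ge l$, these beliefs depend only on the last $l$ symbols. For $t<l$, the superstate is the whole history. The wrapper is therefore $l$-exact.

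It intervenes only during runs, so its rate is at most $2n\eta=2n\,\varepsilon_{l-n-m}$. Renaming $n+m$ as $m$ gives the bound. ∎

### B.4 Proof of Theorem 1: Lower Bound

Consider any wrapper of rate $\eta\le\omega/2$, and let $\beta(h)$ be the law of $s_t$ given $h_t=h$. Condition on $(h_t,a_t)=(h,a)$.

Define $(s^*,o^*)$ to be $(s_{t+1},\tilde o_{t+1})$ if $\tilde a_t=a$, and a fresh transition and observation from $(s_t,a)$ otherwise. Its law is given by the vectors $\beta(h)M_{a,o}$. It equals $(s_{t+1},o_{t+1})$ unless there is an intervention, so the two laws are within $2\eta$ in $\ell_1$.

Every report therefore has probability at least $\omega-\eta>0$, and $\beta$ is defined on all histories. For nonzero nonnegative vectors, $\|v/\langle v\rangle-v'/\langle v'\rangle\|\le2\|v-v'\|/\langle v'\rangle$. It follows that

$$\|\beta(hx)-F_x(\beta(h))\|\le4\eta/\omega.\tag{5}$$

If the wrapper is $l$-exact, then $\beta(h)=\beta(h')$ whenever $h,h'$ end in the same $l+1$ symbols. Lemma 2 gives

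$$\varepsilon_{l+1}\le\frac{8C_F}{\omega(1-\theta)}\,\eta.$$

For $\eta>\omega/2$ this inequality is trivial, since $\varepsilon_{l+1}\le2$. ∎

**Remark (Absorption).** Without mixing, exact wrappers may not exist at any rate. Suppose $\mathbb O>0$, and let $T\subset\mathcal S$ have $\rho(T)>0$. Suppose every state in $T$ can move to $T$ under every action, but $\Pr(s_t\in T)\to0$ under every policy. Every true history gives $T$ positive posterior mass, and so does every reported history, by averaging. An exact wrapper has finitely many posteriors, so this mass would be bounded below, a contradiction. The gridworld of Zaccaria et al. (2026), whose goal is absorbing, is of this type.

### B.5 Proof of Proposition 2(a)

Let $\eta=\varepsilon_{k-m}$, and let $p_{\min}>0$ be the smallest transition probability.

**Step 1: A reference solution of (4).** For $x=(a,o)$, define $\psi(h_0):=\eta b^{h_0}$ and $\psi(hx):=\eta(b^{hx}+b^hP_a)$. Set $y(h_0):=b^{h_0}$. Writing $y,\psi$ for their values at $h$, let

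$$y(hx):=(1-\langle\psi\rangle)F_x(y-\psi)+\psi P_a,\qquad q^0(o\mid h,a):=\frac{\langle(y-\psi)M_x\rangle}{1-\langle\psi\rangle}.$$

We have $y-\psi\ge0$ at time zero. At later times, induction shows that $y$ has entries at least $p_{\min}\omega\ge2\eta$, so again $y-\psi\ge0$. Thus $y$ takes values in $\Delta$ and $q^0\ge\omega$. By construction,

$$q^0(o\mid h,a)\,y(hx)=(y-\psi)M_x+q^0(o\mid h,a)\,\psi P_a.\tag{6}$$

Summing over $o$ shows that $(y,q^0)$ satisfies (4).

The defect of $y$ at $hx$ is a smooth function of $(y(h),\psi(h))$ that vanishes at $\psi=0$. It is therefore $O(\eta)$, and $y(h)=b^h+O(\eta)$. If $hx,h'x$ end in the same $k-m+2$ symbols, their defects differ by

$$O\big(\eta\|y(h)-y(h')\|+\|\psi(h)-\psi(h')\|\big)=O(\eta^2).$$

By Lemma 3, on histories ending in the same $k$ symbols, $y$ varies by at most $\zeta\eta$. Consequently $q^0$ varies by $O(\zeta\eta)$.

**Step 2: A solution of (4) on windows.** For $|h|\ge k$, let $u(h)$ be the last $k$ symbols of $h$. For $|h|=k-1$, let $u(h):=h$. We call these finitely many values *nodes*. The node $u(hx)$ depends only on $u=u(h)$ and $x$, and we denote it by $u\cdot x$. Choose a history $h_u$ for each node, and put

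$$y_u:=y(h_u),\qquad J^0_{u,a,o}:=q^0(o\mid h_u,a)\,y(h_u(a,o)).$$

Let $\mathcal K$ be the set of families of vectors $J=(J_{u,a,o})$ with

$$\sum_oJ_{u,a,o}=y_uP_a,\qquad\|J_{u,a,o}-J^0_{u,a,o}\|\le\eta.$$

This set is compact and convex, and it contains $J^0$. For $J\in\mathcal K$, define

$$L_J(u):=\{v: vP_a\in\operatorname{span}_o\{J_{u,a,o}\}\text{ for every }a\}.$$

Then $y_u\in L_J(u)$.

We have $J_{u,a,o}=y_uM_{a,o}+O(\eta)$. For every $b\in\Delta$, the matrix with rows $bM_{a,o}$ has maximal rank. By (R1), the $D$ equations defining $L(b)$ are independent. Both properties are open, and $\Delta$ is compact. So for small $\eta$, the space $L_J(u)$ has dimension $|\mathcal S|-D$ and is continuous in $J$. It also approaches $L(y_u)$ as $\eta\to0$, uniformly in $u$ and $J$.

Moreover, $y_{u\cdot(a,o)}=F_{a,o}(y_u)+O(\eta)$. By (R2) and compactness, the summation map

$$\bigoplus_oL_J(u\cdot(a,o))\longrightarrow\mathbb R^{\mathcal S}$$

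is onto. Its least-Euclidean-norm right inverse is continuous in $J$ and has norm $O(1)$, uniformly in $k$. Apply this inverse to

$$y_uP_a-\sum_oq^0(o\mid h_u,a)\,y_{u\cdot(a,o)},$$

which has norm at most $\zeta\eta$ by Step 1. Call the result $(v_{u,a,o})_o$, and set

$$T(J)_{u,a,o}:=q^0(o\mid h_u,a)\,y_{u\cdot(a,o)}+v_{u,a,o}.$$

These vectors sum over $o$ to $y_uP_a$ and lie within $O(\zeta\eta)$ of $J^0$. For small $\zeta$, the continuous map $T$ thus sends $\mathcal K$ into itself. Brouwer's theorem gives a fixed point $J$, which satisfies

$$J_{u,x}\in L_J(u\cdot x),\qquad J_{u,x}=J^0_{u,x}+O(\zeta\eta).\tag{7}$$

Define $\beta(h):=y(h)$ for $|h|\le k-1$, and $\beta(hx):=J_{u(h),x}/\langle J_{u(h),x}\rangle$ for $|h|\ge k-1$. These are beliefs, because $J^0$ has entries at least $p_{\min}\omega^2$. Also $\beta=y+O(\zeta\eta)$.

For $|h|\le k-2$, let $q:=q^0$. For $|h|\ge k-1$, write $u=u(h)$. Both $y_u$ and $\beta(h)$ lie in $L_J(u)$: they coincide if $|h|=k-1$, and otherwise (7) applies. Hence

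$$(\beta(h)-y_u)P_a=\sum_o\alpha_oJ_{u,a,o},$$

where the least-norm coefficients satisfy $\alpha_o=O(\zeta\eta)$. Set $q(o\mid h,a):=(1+\alpha_o)\langle J_{u,a,o}\rangle$.

The pair $(\beta,q)$ now satisfies (4) at every history, and $q=q^0+O(\zeta\eta)\ge\omega/2$. Summing the entries of (4) gives $\sum_oq=1$. For $|h|\ge k+1$, both $\beta$ and $q$ depend on $h$ only through its last $k+1$ symbols.

**Step 3: Realization.** The wrapper reports truthfully except during *bursts* of two steps.

- Whenever no burst is under way, it starts one with probability $\eta$ at time zero, and $\eta/(1-\eta)$ later.
- On the first step of a burst, it stores the true observation $\tilde o$ and reports an independent draw from $q(\cdot\mid h,a)$.
- On the second step, it sees $\tilde o'$ and reports $o$ with probability $q(o\mid h,a)+\lambda_o(\tilde o,\tilde o')$.

We choose $\lambda$ inductively, depending on $(h,a)$, so that the posterior is $\beta$ and the report law is $q$.

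Suppose this has been achieved up to the history $h$. Let $f(h)$ and $f'(h)$ be the state measures of being on the first and second steps of a burst. At time zero, $f'=0$. Later, write $h=h^-(a^-,o^-)$. First-step reports are independent draws from the overall report law. So being on the second step with stored value $\tilde o$ has state measure $f(h^-)M_{a^-,\tilde o}$. Hence

$$f'(h)=f(h^-)P_{a^-},\qquad f(h)=\eta\,\frac{\beta(h)-f'(h)}{1-\langle f'(h)\rangle}.$$

It follows that $f(h)/\eta\in\Delta$ and $f(h)=\eta b^h+O(\eta^2)$. Therefore $\tilde\psi:=f(h)+f'(h)=\psi(h)+O(\eta^2)$.

If $\lambda=0$, the joint law of the next state and the report $o$ is $(\beta(h)-\tilde\psi)M_{a,o}+q(o\mid h,a)\tilde\psi P_a$. It misses its target by

$$R_o:=q(o\mid h,a)\,\beta(h(a,o))-(\beta(h)-\tilde\psi)M_{a,o}-q(o\mid h,a)\,\tilde\psi P_a.$$

By (4), $\sum_oR_o=0$. By (6), $R_o=O(\zeta\eta)$, and $R_o=0$ at time zero.

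At later times, (R3) and compactness let us solve

$$\sum_{\tilde o,\tilde o'}\lambda_o(\tilde o,\tilde o')\,f(h^-)M_{a^-,\tilde o}M_{a,\tilde o'}=R_o$$

with one linear right inverse, of norm $O(1/\eta)$, for all $o$. Then $\sum_o\lambda_o=0$ and $\lambda_o=O(\zeta)$. For small $\zeta$, the second-step reporting rule is a probability distribution. The joint law is now exactly $q(o\mid h,a)\beta(h(a,o))$, which completes the induction.

The wrapper is passive and $(k+1)$-exact. Its rate is at most $\langle\tilde\psi\rangle\le2\varepsilon_{k-m}$. ∎

### B.6 Proof of Proposition 2(b)

There is $r_0>0$ with the following property. Let $b\in\Delta$, and let $\|v_{a,o}-F_{a,o}(b)\|\le r_0$ for all $a,o$. Then the only $v$ with $\langle v\rangle=0$ and $vP_a\in\operatorname{span}_o\{v_{a,o}\}$ for all $a$ is $v=0$.

If not, take counterexamples with $\|v\|=1$ and $r_0\to0$, and pass to a convergent subsequence. For each $a$, the limiting vectors $F_{a,o}(b)$ are linearly independent, so the spans converge. The limit of $v$ is then a nonzero vector of sum zero in $L(b)=\operatorname{span}\{b\}$, which is impossible.

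Consider a passive $l$-exact wrapper with rate $\eta\le\min(\omega/2,\omega r_0/4)$. Suppose $\beta(hx)=\beta(h'x)$ for every symbol $x$. By (4),

$$(\beta(h)-\beta(h'))P_a\in\operatorname{span}_o\{\beta(h(a,o))\}\qquad\text{for all }a.$$

By (5) and the property above, $\beta(h)=\beta(h')$.

For any two histories, exactness gives $\beta(hw)=\beta(h'w)$ for all words of length $l+1$. Downward induction on $|w|$ shows that $\beta$ is constant. However, (5) places the posteriors $\beta(h_0(a,o))$ within $4\eta/\omega$ of the distinct vectors $F_{a,o}(b^{h_0})$, $o\in\mathcal O$. This bounds $\eta$ below by a positive constant that does not depend on $l$. ∎

### B.7 Proof of Theorem 2

Almost every model is positive and has an observation matrix of maximal rank. If $|\mathcal O|\ge|\mathcal S|$, then $L(b)=\mathbb R^{\mathcal S}$ and (R1)–(R3) hold. This proves (a), and also (c) for $D=0$.

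Assume now that $|\mathcal O|<|\mathcal S|$, and define

$$E:=\{v:\langle v\rangle=0\},\qquad\mathcal C:=\operatorname{span}_o\{\mathbb O(o\mid\cdot)\},\qquad\mathcal C_0:=\mathcal C\cap E.$$

Let $\Pi$ be the quotient map onto $Q:=\mathbb R^{\mathcal S}/\mathcal C$. Since $\mathbf 1\in\mathcal C$, we have $\Pi(E)=Q$. The span of the vectors $bM_{a,o}$ is $(bP_a)\odot\mathcal C$. Therefore $L(b)=\operatorname{span}\{b\}\oplus\ker\Phi_b$, where

$$\Phi_b:E\to Q^{\mathcal A},\qquad\Phi_b(v):=\Big(\Pi\frac{vP_a}{bP_a}\Big)_a.$$

The domain has dimension $|\mathcal S|-1$ and the codomain has dimension $D$.

**Proof of (b).** Fix $\mathbb O$, a belief $b$, and a nonzero $v\in E$. Since $b$ and $v$ are independent, $P_a\mapsto(bP_a,vP_a)$ maps the matrices with unit row sums affinely onto $\{p:\langle p\rangle=1\}\times E$. For positive $p$, the map $v'\mapsto\Pi(v'/p)$ sends $E$ onto $Q$, because $\{v'/p:v'\in E\}$ is a complement of $\operatorname{span}\{\mathbf 1\}$. Hence $\Phi_b(v)=0$ defines a set of codimension $D$ among positive transition kernels.

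The pairs $(b,v)$ with $\|v\|=1$ form a set of dimension $2|\mathcal S|-3<D$. All these sets are semialgebraic. So the kernels for which some pair satisfies $\Phi_b(v)=0$ have positive codimension, and hence measure zero. Proposition 2(b) applies to all other kernels.

**Proof of (c), rigid case.** For the model $P^\tau$, the map $\Phi_b$ is a nonzero multiple of

$$\Phi_{\tau,b}(v):=\Big(\Pi\frac{vP_a}{\mathbf 1+\tau bP_a}\Big)_a.$$

As $\tau\to0$, this converges to $\Phi(v):=(\Pi(vP_a))_a$ uniformly in $b$.

Restriction to $E$ maps the matrices with unit row sums affinely onto the endomorphisms of $E$. Thus every linear map $E\to Q^{\mathcal A}$ occurs as $\Phi$, and $\Phi$ has maximal rank for almost every $P$. If $D\ge|\mathcal S|-1$, it is injective. So is every $\Phi_{\tau,b}$ for small $\tau$, and Proposition 2(b) applies.

**Proof of (c), reducible case.** Let $0<D\le|\mathcal S|-2$. Now $\Phi$ is onto, which gives (R1) for small $\tau$. For $e\in\ker\Phi$ and $v\in\mathbb R^{\mathcal S}$, define

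$$B_e(v):=\big(\Pi(eP_a\odot vP_a)\big)_a.$$

**Lemma 4.** *For almost every $(P,\mathbb O)$, some $e\in\ker\Phi$ satisfies $\Phi(\mathcal C_0)+B_e(\mathcal C_0)=Q^{\mathcal A}$.*

We first finish the proof using this lemma. Let $N$ be a right inverse of $\Phi$. Expanding in $\tau$ gives $\Phi_{\tau,b}(e)=-\tau B_e(b)+O(\tau^2)$. The maps $\Phi_{\tau,b}$ have uniformly bounded right inverses, so $\ker\Phi_{\tau,b}$ contains a vector

$$e_\tau(b)=e+\tau NB_e(b)+O(\tau^2),$$

with error uniform in $b$.

Fix $b$ and $a$, and let $b_o:=F_{a,o}(b)$ in the model $P^\tau$. Then $b_o=\ell_o+O(\tau)$, where $\ell_o$ is $\mathbb O(o\mid\cdot)$ normalized to sum one. The $\ell_o$ span $\mathcal C$, and their differences span $\mathcal C_0$. The space $\sum_oL(b_o)$ contains:

- the vectors $b_o$, which converge to $\ell_o$;
- the spaces $\ker\Phi_{\tau,b_o}$, which converge to $\ker\Phi$;
- the vectors $(e_\tau(b_o)-e_\tau(b_{o'}))/\tau$, which converge to $NB_e(\ell_o-\ell_{o'})$.

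By Lemma 4, $\mathcal C_0+\ker\Phi+NB_e(\mathcal C_0)=E$. Since $\mathbf 1\in\mathcal C$, the limits span $\mathbb R^{\mathcal S}$. The convergence is uniform in $b$, so (R2) holds for small $\tau$.

For almost every $P$, each $P_{a'}$ is invertible on $E$, and so each $P^\tau_{a'}$ is invertible. By the definition of $L$, the space $L(b_o)P^\tau_{a'}$ lies in the span of the vectors in (R3). Thus (R2) implies (R3), and Proposition 2(a) applies. ∎

*Proof of Lemma 4.* Since $|\mathcal A|\ge2$ and $D\le|\mathcal S|-2$, we have

$$2(|\mathcal O|-1)\ge|\mathcal S|>D.\tag{8}$$

Let $f\in\mathcal C_0$ be the first likelihood vector minus its mean. We first show that $\mathcal C+f\odot\mathcal C=\mathbb R^{\mathcal S}$ for almost every $\mathbb O$. This is a polynomial nonvanishing condition on matrices with unit row sums, so one real example suffices.

Take a vector $z$ with distinct entries. Use as columns the entrywise powers $z^{|\mathcal O|-1},\dots,z$, together with $\mathbf 1$ minus their sum. Then $\mathcal C+f\odot\mathcal C$ contains all powers of $z$ up to $2(|\mathcal O|-1)$. These span $\mathbb R^{\mathcal S}$ by (8).

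Fix an $\mathbb O$ with this property. The map $v\mapsto(\Pi v,\Pi(f\odot v))$ sends $E$ onto $Q^2$. Indeed, its first component is onto with kernel $\mathcal C_0$. Its second component maps $\mathcal C_0$ onto $Q$, because $\Pi(f\odot\mathcal C)=Q$ and $\Pi(f\odot\mathbf 1)=0$.

We next exhibit one choice of the restrictions $P_a|_E$ for which the conclusion holds. Pick $e\in E\setminus\mathcal C_0$, and a hyperplane $E'$ of $E$ that contains $\mathcal C_0$ but not $e$. Set $eP_a:=f$ for all $a$, so that $\Phi(e)=0$. By the previous paragraph, choosing the $P_a$ on $E'$ lets us prescribe $\Phi|_{E'}$ and $B_e|_{E'}$ arbitrarily.

Since $\dim E'=|\mathcal S|-2\ge D$, we can make $\Phi|_{E'}$ onto, with $\dim\Phi(\mathcal C_0)=\min(D,|\mathcal O|-1)$. By (8), we can make $B_e$ map $\mathcal C_0$ onto a complement of $\Phi(\mathcal C_0)$.

Finally, fix a subspace $E''\subset E$ on which this example's $\Phi$ is bijective. For general $P$, the vector

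$$e(P):=e-(\Phi|_{E''})^{-1}\Phi(e)$$

is a rational function of $P$ and lies in $\ker\Phi$. The $D\times D$ minors of $(\Phi|_{\mathcal C_0},B_{e(P)}|_{\mathcal C_0})$ are rational functions on the tuples of matrices with unit row sums. One of them is nonzero at the example, so it is nonzero almost everywhere. Fubini's theorem completes the proof. ∎
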